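# Identifiable counterfactuals as experiments

Claude

*Autonomous unpublished manuscript*

**Abstract.** A counterfactual is *identifiable* when the interventional distributions of a causal model determine it. This does not say that an experiment of reasonable size can measure it, since the number of such distributions grows with the state spaces.

Here we determine exactly on which acyclic directed mixed graphs (ADMGs) identifiability implies testability. The result covers all counterfactual events, however many worlds they involve and however these are nested. Suppose the graph has $n$ vertices, $r$ of them confounded, and avoids one pattern, which we call an *instrumental triple*. Then every identifiable counterfactual is a ratio of alternating sums of at most $(12n^2+1)^r$ success probabilities of experiments, each on at most $2n^3$ individuals, whatever the finite state spaces. If the pattern occurs, some identifiable counterfactuals need a sample that grows at least linearly with the state spaces. Split-node interventions remove this obstruction on every graph, and exponential dependence on $r$ is unavoidable.

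We also relate counterfactuals to *indefinite causal order*. A rule that chooses treatments from an individual's potential responses has an identifiable outcome precisely when it is a process function. Under unrestricted confounding, a counterfactual distribution is a string diagram in the interventional data precisely when a classical process computes it.

## 1 Introduction

A counterfactual compares what one individual would do in incompatible circumstances, while an experiment exposes each individual to only one. Identification theory connects the two by expressing some counterfactuals through the family $P_*$ of all do-interventional distributions. Those are customarily regarded as the counterfactuals that can be tested [2].

**Counterfactuals and experiments.** Lorenz and Tull [1] draw counterfactuals as string diagrams of parallel worlds, and stress that these go beyond questions about what an intervention would do. They also admit arbitrary acyclic changes of mechanism as interventions. Their outlook asks about nested counterfactuals, about what is gained by viewing a model as a higher-order map, and about the relation to indefinite causal order.

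Their two general notions invite a comparison. Is an *identifiable* counterfactual always an experiment in disguise, and if not, how far from one can it be?

**Prior work.** Shpitser and Pearl [2] give identification algorithms for conjunctions of counterfactual value assignments, and Correa *et al.* [3] treat nested ones. Identifiable path-specific effects are known to be effects of interventions on edges or on an expanded graph [4, 5]. Raghavan and Bareinboim [6] characterise the joint distributions of potential responses that can be sampled from a single individual. These works concern particular forms of query. Acharya *et al.* [7] bound the sample needed to learn all of $P_*$, and their bounds necessarily grow with the state spaces. We know of no earlier bound for all identifiable counterfactuals that is free of this dependence.

Processes without definite causal order were introduced in Ref. [8]. Their classical theory is due to Baumeler and Wolf [9], and Ref. [10] relates them to cyclic causal models. Their description by exclusive events and their connection to measurements on no-signalling boxes are studied in Refs. [12, 13], and a measurement of this kind appears in Ref. [11].

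Our proofs draw on response functions [14], on the coordinates for bidirected models of Refs. [15, 16], and on two arguments from query complexity [17, 18].

**This work.** This work:

- gives a necessary and sufficient graphical condition for all identifiable counterfactuals to be testable with a sample size independent of the state spaces, and constructs the experiments (Thm. 8);
- shows that split-node interventions achieve this on every ADMG (Thm. 8);
- proves an exponential lower bound in the number of confounded variables (Prop. 14);
- shows that identifiable oracle regimes are exactly process functions (Thm. 17);
- determines, under unrestricted confounding, which counterfactuals string diagrams can identify (Thm. 20).

All state spaces are finite. Our bounds count individuals and say nothing about computation time.

### 1.1 Outline and overview

There are three ways in which an identifiable counterfactual can fail to be an experiment.

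The first is *subtraction*. Let $X\to Y$ be confounded and $X$ binary. As is well known [21],
$$P(X=1,\,Y_{X=0}=1)=P(Y=1;\mathrm{do}(X=0))-P(X=0,Y=1).\tag{1}$$

The second is a *loop*. Consider $U\to V\to W$ with $V\leftrightarrow W$, where $U$ and $W$ have the same values. Let $y$ be the value $W$ would take under $V=0$, and ask whether $V$ would be $0$ under $U=y$. This event has probability
$$\sum_y P(V=0,W=y;\mathrm{do}(U=y)).\tag{2}$$
To watch it happen, one has to choose $U$ to match a value that appears only later.

The third is *indefinite causal order*. Each of three treatments may depend on the outcomes of the other two, in such a way that exactly one consistent assignment always exists.

After the setup in Sec. 2, Sec. 3 shows that only loops such as (2) can make the cost grow with the state spaces. Sec. 4 separates the other two phenomena, and Sec. 5 lists open questions. Longer proofs are in the appendices.

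## 2 The setup

### 2.1 Units and counterfactuals

Let $G$ be an ADMG with vertex set $O$, where $|O|=n$. Each vertex $v$ has a finite state space $X_v$ containing two elements called $0$ and $1$. A *world* is an element of $X_O=\prod_vX_v$.

A vertex is *confounded* if it lies on a bidirected edge, and $r$ denotes the number of such vertices. The words *connected* and *component* refer to bidirected edges within the set concerned. Two sets of vertices are *separated* if they are disjoint and no bidirected edge joins them. We write $[\cdots]$ for the indicator of a statement.

**Definition 1** (Unit): An *entry* is a pair $e=(v,p)$ with $p\in X_{\mathrm{Pa}(v)}$. A *unit* $f$ assigns to every entry a value $f(e)=f_v(p)\in X_v$. The set of units is $F$.

A unit is thus the full table of an individual's mechanisms. Fix either rootification of Ref. [1]: $\rho(G)$ has a latent root for each bidirected edge, and $\tilde\rho(G)$ has one for each maximal bidirected clique. A functional causal model on this graph induces a distribution $\mu$ on $F$, which we call a *model*. In every model, the tables of separated sets are independent.

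For $A\subseteq O$ and a world $x$, define the *single-world event*
$$E(A,x)=\{f: f_v(x_{\mathrm{Pa}(v)})=x_v\text{ for all }v\in A\}.$$
Then $\mu(E(A,x))=P(x_A;\mathrm{do}(x_{O\setminus A}))$, and $P_*$ amounts to the list of these numbers.

**Definition 2** (Counterfactual): A *counterfactual* $T\mid C$ consists of events $T\subseteq C\subseteq F$ with $C\neq\emptyset$. It is *identifiable* if $\mu(T)/\mu(C)$ agrees on any two models that have the same $P_*$ and give $C$ positive probability. An event $T$ is identifiable if $T\mid F$ is.

Every entry of a counterfactual state in the sense of Ref. [1] has this form. So do nested counterfactuals and statements that quantify over worlds, such as "some dose would have cured this patient".

### 2.2 Experiments

**Definition 3** (Experiment): An *experiment* acts on independent units drawn from $\mu$. In each unit, each vertex $v$ receives a value at most once, in one of two ways.

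- It may be *set* to a chosen value.
- Once its parents have values $p$, it may be *run*. This reveals $f_v(p)$ and gives $v$ that value.

Each action may depend on random choices and on everything revealed so far, in any unit.

In a *split-node experiment*, running $v$ reveals $f_v(p)$ without assigning it. Each vertex can be run once and, independently of this, set once.

**Remark 4.** Experiments are the conditional interventions of Ref. [1], with the order chosen adaptively and constrained only by acyclicity. The record of each unit is a single-world event, so $P_*$ determines the output distribution of every experiment. Split-node experiments additionally record a value that is being overridden. Since the wire is then cut, they may also run a child before its parent.

## 3 Testing counterfactuals

### 3.1 The problem and the criterion

**Definition 5** (Testability): An experiment *estimates* an event $T$ if, in every model, its output lies within $1/5$ of $\mu(T)$ with probability at least $2/3$. The ADMG $G$ is *testable* if there is an $N$ such that, for all state spaces, every identifiable event is estimated by an experiment on at most $N$ units.

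**Definition 6** (Instrumental triple): An *instrumental triple* is a directed path $u\to v\to w$ such that $u$ is not a parent of $w$, and $v,w$ are joined by a bidirected path avoiding $u$.

**Example 7.** The graph in (2) is the smallest with a triple. Graphs without confounding have none. Neither does the front-door graph, nor the Verma graph $X_1\to L\to X_2\to Y$ with $L\leftrightarrow Y$.

**Theorem 8.** *Let $K=(12n^2+1)^r$. For either rootification, the following are equivalent.*

1. *$G$ has no instrumental triple.*
2. *For all state spaces and every identifiable $T\mid C$, there are events $T'\subseteq C'$ with $C\subseteq C'$ such that*
$$\frac{\mu(T)}{\mu(C)}=\frac{\mu(T')}{\mu(C')}\qquad\text{whenever }\mu(C)>0,\tag{3}$$
*and each of $\mu(T')$ and $\mu(C')$ has the form $\sum_i\pm\Pr_\mu(\mathcal E_i\text{ succeeds})$. The sum has at most $K$ terms, each $\mathcal E_i$ is an experiment on at most $2n^3$ units, and neither the signs nor the experiments depend on $\mu$.*
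3. *$G$ is testable.*

*With split-node experiments, statements 2 and 3 hold for every ADMG.*

**Corollary 9.** *Where statement 2 holds, every identifiable $T\mid C$ can be estimated within $\varepsilon\le1$, with probability $1-\delta$ in all models with $\mu(C)\ge c$, from*
$$O\big(n^3K^2c^{-2}\varepsilon^{-2}\log(2/\delta)\big)\text{ units.}$$

*Proof.* Perform a uniformly chosen $\mathcal E_i$, and multiply its success indicator by its sign and by the number of terms. This estimator is unbiased and bounded by $K$. By Hoeffding's inequality, the stated number of units gives $\mu(T')$ and $\mu(C')$ within $c\varepsilon/4$. Since $\mu(C')\geq c$, the ratio is then within $\varepsilon$. ∎

This proves $2\Rightarrow3$. We prove $1\Rightarrow2$ and the split-node statement in Secs. 3.2 and 3.3, and $3\Rightarrow1$ in Sec. 3.4.

### 3.2 Identifiable events consult few worlds

For $\beta\in F$, its *support* is the set of entries where it is non-zero, and $V(\beta)$ is the set of vertices owning these entries. The *monomials*
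$$z_\beta(f)=\prod_{e:\ \beta(e)\ne0}[f(e)=\beta(e)]$$
form a basis of the real functions on $F$. We call $\beta$ *connected* if $V(\beta)$ is non-empty and connected. A general $\beta$ splits into connected *components*, one for each component of $V(\beta)$.

A vertex of a connected set $B$ is *inner* if it has a child in $B$. A connected $\gamma$ with $B=V(\gamma)$ is *good* if there is a world $x$ such that:

- the support of $\gamma$ consists of the entries $e_v=(v,x_{\mathrm{Pa}(v)})$ for $v\in B$;
- for every inner $v$, we have $\gamma(e_v)=x_v$ if $x_v\ne0$, and $\gamma(e_v)=1$ if $x_v=0$.

Here $\gamma$ determines $x$ on all parents of vertices of $B$. Define $\hat z_\gamma$ from $z_\gamma$ by replacing $[f(e_v)=1]$ with $[f(e_v)\neq0]$ at the inner vertices with $x_v=0$. For other connected $\gamma$, put $\hat z_\gamma=z_\gamma$.

In general, $\hat z_\beta$ is the product over the components of $\beta$, and $\beta$ is good if all its components are. Let $\mathcal L$ be the span of the $\hat z_\beta$ with $\beta$ good. For good $\beta$, the difference $\hat z_\beta-z_\beta$ is a sum of monomials with the same support that are not good. Hence the linear map
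$$\Pi z_\beta=\begin{cases}\hat z_\beta&\beta\text{ good}\\0&\text{otherwise}\end{cases}\tag{4}$$
fixes $\mathcal L$ pointwise.

**Lemma 10.** *If $T\mid C$ is identifiable, then (3) holds for some events $T'\subseteq C'$ with $C\subseteq C'$ whose indicators lie in $\mathcal L$. If $C=F$, then $T'=T$.*

*Proof.* App. A. ∎

**Lemma 11.** *An event whose indicator lies in $\mathcal L$ is decided by a deterministic procedure that looks up entries of $f$ adaptively, never repeats an entry, and looks up at most $2n^2$ entries of each vertex.*

*Proof.* App. B. ∎

Such a procedure is not yet an experiment, because it consults the same mechanism of the same unit many times.

### 3.3 The general recipe – the `test-cf` algorithm

Fix an event $T$ with indicator in $\mathcal L$, together with a procedure from Lem. 11. The idea is to answer at most one lookup of each confounded mechanism from a real unit, to answer the others with $0$, and to correct the error by signs.

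A *plan* consists of:

- a set $A$ of confounded vertices;
- for each $v\in A$, a number $j_v\in\{1,\dots,2n^2\}$ and a sign $\epsilon_v$;
- for each inner vertex of a component of $A$, one of the labels *pass*, *set* and *check*.

There are at most $(1+2n^2\cdot2\cdot3)^r=K$ plans. The *sign* of a plan is $(-1)^{\#\text{check}}\prod_v\epsilon_v$. For $v\in A$, the $j_v$-th lookup of an entry of $v$ is called *designated*.

Suppose we are given tables for the unconfounded vertices and non-zero values $a=(a_v)_{v\in A}$. Follow the procedure, answering unconfounded lookups from the tables, the designated lookup of $v$ by $a_v$ if $\epsilon_v=+$, and all other lookups by $0$. Let $\beta(a)$ have value $a_v$ at the designated entry of each $v\in A$, and value $0$ elsewhere.

We call $a$ *admissible* if all designated lookups occur, the procedure accepts, $\beta(a)$ is good, and the labels match. The last condition means that, in the world $x^B(a)$ belonging to a component $B$, an inner vertex is non-zero exactly when it is labelled *pass*. At the vertices of $B$ that are not inner, we put $x^B_v(a)=a_v$. We write $B^\circ$ for $B$ without its vertices labelled *set*.

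---

function `test-cf`(plan):

INPUT: *A plan for the given lookup procedure.*
OUTPUT: *SUCCESS or FAIL.*

1. *Take one unit for each component $B$ of $A$. In it, set the vertices of $B\setminus B^\circ$ to $0$.*
2. *Follow the procedure, answering each lookup $(v,p)$ as follows.*
   - (a) *If $v$ is unconfounded, take a fresh unit, set $\mathrm{Pa}(v)$ to $p$, run $v$ and answer with the result.*
   - (b) *If $v$ is confounded and the lookup is not designated, answer $0$.*
   - (c) *If the lookup is designated, go to the unit of the component $B\ni v$.*
     - *Set, according to $p$, those parents of $v$ outside $B$ that have no value yet.*
     - *Run, in topological order, all vertices without a value from which a directed path within $B$ leads to $v$, including $v$ itself.*
     - *Let $a_v=1$ if $v$ is labelled set or check. Otherwise let $a_v$ be the value of $v$, and output FAIL if it is $0$.*
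     - *Answer $a_v$ if $\epsilon_v=+$, and $0$ otherwise.*
3. *Output SUCCESS if $a$ is admissible and, for every $B$, all values in the unit of $B$ agree with $x^B(a)$. Otherwise output FAIL.*

---

The split-node version omits the settings in step 1. In step 2(c) it sets *all* parents of $v$ not yet set according to $p$, and runs only $v$, provided $v\in B^\circ$. It takes the revealed value as the value of $v$ when defining $a_v$. In step 3 it checks both set and revealed values.

**Proposition 12.** *If $G$ has no instrumental triple, then `test-cf` is an experiment on at most $2n^3$ units, and in every model*
$$\mu(T)=\sum_{\text{plans}}\operatorname{sign}(\text{plan})\,\Pr{}_\mu(\texttt{test-cf}(\text{plan})\text{ succeeds}).$$
*The same holds for the split-node version on every ADMG.*

*Proof.* **Unconfounded vertices.** If $v$ is unconfounded, then $f_v$ is independent of the other tables. Every monomial of $1_T$ contains at most one entry of $v$. So $\mu(T)$ does not change when the entries of $f_v$ are made independent with the same marginals. Step 2(a) samples such tables on demand.

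Condition on these tables. Then $1_T$ becomes a function $h$ of the confounded tables. It still lies in $\mathcal L$, because each unconfounded vertex forms a component by itself.

**Expansion.** Suppose the next lookup is $e$, and the procedure computes $h_b$ after the answer $b$. Then before this lookup it computes
$$h_0+\sum_{b\ne0}[f(e)=b]\,h_b-\sum_{b\ne0}[f(e)=b]\,h_0 .$$
Expand at every lookup and apply $\Pi$, which fixes $h$. A term that uses the second or third summand twice for one vertex has two entries of that vertex, and so is removed by (4). The remaining terms are indexed by $A$, the $j_v$, the $\epsilon_v$ and $a$. Such a term equals $(\prod_v\epsilon_v)\hat z_{\beta(a)}$ if the procedure accepts and $\beta(a)$ is good, and is zero otherwise.

At each inner vertex with $x^B_v=0$, write $[f(e_v)\ne0]=1-[f(e_v)=0]$. Label the two terms *set* and *check*, and label the other inner vertices *pass*. The components of $A$ are separated, so taking expectations gives
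$$\mu(h)=\sum_{\text{plans}}\operatorname{sign}(\text{plan})\sum_{a\text{ admissible}}\ \prod_B\mu\big(E(B^\circ,x^B(a))\big).\tag{5}$$

**Step 2(c) can be carried out.** Let $u\notin B$ and $u\to v_1\to\dots\to v_k=v$ with all $v_i\in B$. The vertices $v_1,v_2$ are joined by a bidirected path in $B$, which avoids $u$. As there is no instrumental triple, $u\to v_2$. Repeating the argument gives $u\to v$. Thus all parents outside $B$ of the vertices to be run have been set. Their parents in $B$ have values by the topological order. The split-node version needs no such argument.

**The success probability.** If the algorithm succeeds with the vector $a$, then every vertex of each $B^\circ$ has been run in the world $x^B(a)$. So the unit of $B$ lies in $E(B^\circ,x^B(a))$.

Conversely, let $a$ be admissible, and let the unit of each $B$ lie in that event. By induction on the actions, every value set or revealed in that unit agrees with $x^B(a)$, and the answers given are those prescribed by $a$. So the algorithm succeeds with the vector $a$.

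The units are independent, so the success probability is the inner sum in (5). Averaging over the unconfounded tables proves the formula. At most $r+2n^2(n-r)\le2n^3$ units are used. ∎

Applying this to $T'$ and $C'$ from Lem. 10 gives $1\Rightarrow2$ and the split-node statement of Thm. 8.

### 3.4 Lower bounds

**Proposition 13.** *Suppose $G$ has an instrumental triple. For every $k\geq1$ there is an identifiable event, on state spaces of size at most $2^{k+1}$, that no experiment on fewer than $(2^k-1)/3$ units estimates.*

*Proof.* App. C. ∎

This completes the proof of Thm. 8. The exponential dependence on $r$ persists even when every component of $G$ has at most two vertices.

**Proposition 14.** *Let $G$ consist of $m$ disjoint copies of $X_j\to A_j\leftrightarrow B_j\leftarrow X_j'$, so that $r=2m$. Some identifiable event needs at least $2^m/(3m)$ units, even with split-node experiments.*

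*Proof.* Let the tables have types $A_j:\{0,1\}\to\{\pm1\}$ and $B_j:\{\pm1\}^m\to\{\pm1\}$. Put $s_j=A_j(0)A_j(1)$ and
$$\tau=\prod_jA_j(0)B_j(s)=\sum_{y\in\{\pm1\}^m}\prod_j\frac{A_j(0)+y_jA_j(1)}{2}\,B_j(y).\tag{6}$$
The first expression shows that $\tau=\pm1$. The second is a linear combination of functions of single worlds. So the event $\tau=1$ is identifiable.

For $s\in\{\pm1\}^m$ and $\theta=\pm1$, define a model as follows. The $A_j(0)$ are independent uniform signs, and $A_j(1)=s_jA_j(0)$. Put $B_1(s)=\theta A_1(0)$ and $B_j(s)=A_j(0)$ for $j>1$. All other entries of the $B_j$ are independent uniform signs, and the $X_j,X'_j$ are constant. Then $\tau=\theta$ always.

Choose $s$ uniformly. Until some $B_j$ is run at $s$, the revealed values of the $A_j$ and $B_j$ are independent uniform signs, because a unit reveals at most one entry of each $A_j$. With $N$ units, such a run occurs with probability at most $mN/2^m$. This bounds the total variation distance between the outputs for $\theta=1$ and $\theta=-1$, which must be at least $1/3$. ∎

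For $m=1$, (6) is half the CHSH expression [19].

**Remark 15** (Fuzzy counterfactuals): Thm. 8 fails if events are replaced by arbitrary effects $F\to[0,1]$. The following example adapts the Forrelation problem [20]. Take one copy of the graph above, with $A,B:\mathbb F_2^k\to\{\pm1\}$, $k\ge2$ even and $d=2^k$. The function
$$\tau=d^{-3/2}\sum_{x,y}(-1)^{\langle x,y\rangle}A(x)B(y)$$
takes values in $[-1,1]$ and has identifiable expectation.

Let $A(x)$ be $(-1)^{x_1x_2+\dots+x_{k-1}x_k}$ times a uniformly random character and a uniformly random sign. Its unitary Fourier transform $\hat A$ has values $\pm1$. Taking $B=\theta\hat A$ gives $\tau=\theta$. A unit reveals at most two uniform signs, with correlation $\pm\theta/\sqrt d$, and so contributes $O(1/d)$ to the relative entropy between the two cases. Hence estimating the effect $(1+\tau)/2$ takes $\Omega(d)$ units.

## 4 Counterfactuals and indefinite causal order

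### 4.1 Oracle regimes

Many counterfactuals ask what would happen if each individual received a treatment chosen with knowledge of their potential responses, for instance the best one. Partition $O$ into *treatments* $S$ and *outcomes* $Y$, with $|Y|=k$.

**Definition 16** (Oracle regime): An *oracle regime* is a function $\sigma$ from the tables $(f_v)_{v\in Y}$ to $X_S$. Its *result* $Z_\sigma(f)$ is the world that the unit $f$ produces under $\mathrm{do}(S=\sigma(f))$.

A function $\omega:X_Y\to X_S$ is a *process function* if, for every unit $f$, the equations
$$x_S=\omega(x_Y),\qquad x_v=f_v(x_{\mathrm{Pa}(v)})\quad(v\in Y)\tag{7}$$
have exactly one solution.

This is the unique fixed point condition for deterministic classical processes [9, 12], with the mechanisms of the outcomes as parties. In the terms of Ref. [1], $\omega$ is an intervention that may be cyclic but is consistent with all mechanisms.

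**Theorem 17.** *For every ADMG and oracle regime $\sigma$, the following are equivalent.*

1. *The distribution of $Z_\sigma$ is identifiable.*
2. *There is a process function $\omega$ such that $Z_\sigma(f)$ solves (7) for every $f$.*
3. *Some experiment outputs an exact sample of $Z_\sigma$ in every model, using at most $2^kk!$ units on average.*

*Proof.* App. D. ∎

**Example 18.** Take three arrows $S_i\to Y_i$ between binary variables, and write $\bar y=1-y$. The function
$$\omega(y_1,y_2,y_3)=(\bar y_2y_3,\ \bar y_3y_1,\ \bar y_1y_2)$$
is the process function of Araújo, Feix, Baumeler and Wolf [9]. Its regime is therefore identifiable under any confounding. Yet no experiment finds its result for a given unit. No $\omega_i$ is constant, so for some unit the first outcome to be run is run under the wrong treatment.

### 4.2 Identification by diagrams

The algorithm `id-cf` of Ref. [1] returns a string diagram. We now ask what any such algorithm could return. By a *diagram in $P_*$* we mean one built from the channels in $P_*$, arbitrary fixed non-negative matrices and normalisation boxes. The fixed matrices include copying, discarding and caps.

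**Definition 19** (Classical process): A *classical process* computing $Z:F\to\Omega$ is a family of numbers $W(t,A,x)\ge0$ such that
$$[Z(f)=t]=\sum_{A,x}W(t,A,x)\,[f\in E(A,x)]\qquad\text{for all }f,t.\tag{8}$$

To see the connection with Ref. [9], define a matrix from the outputs $a$ of the mechanisms to their inputs $p$ and a result $t$:
$$\widetilde W(t,p\mid a)=\sum_{A,x}W(t,A,x)\,[a_A=x_A]\prod_v[p_v=x_{\mathrm{Pa}(v)}].$$
Summing (8) over $t$ says that closing the loop through any mechanisms gives total probability one. This is logical consistency, and it imposes no causal order.

**Theorem 20.** *Suppose all pairs of vertices are joined by bidirected edges, and use $\tilde\rho$, so that every distribution on $F$ is a model. For $Z:F\to\Omega$ with $\Omega$ finite, the following are equivalent.*

1. *Some diagram in $P_*$ equals the distribution of $Z$ in every model of full support.*
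2. *A classical process computes $Z$.*
3. *Some experiment outputs an exact sample of $Z$ in every model, and the number of units it uses has an exponential tail, uniformly in the model.*

*An exact sample can be produced with a bounded number of units if and only if an experiment on the single unit $f$ can determine $Z(f)$.*

*Proof.* App. E. ∎

**Example 21.** The three classes differ. The regime of Ex. 18 has a diagram, but cannot be sampled with a bounded number of units. The events in (1) and, for $m=1$, in (6) are identifiable but contain no single-world event, so they have no diagram. For (6), given one entry each of $A$ and $B$, choose the other entry of $A$ so that $s$ points to the unread entry of $B$. Then $\tau$ can take either sign.

In particular, no algorithm that outputs diagrams of non-negative matrices can identify every identifiable counterfactual on given state spaces.

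## 5 Outlook

**The exact cost.** On testable graphs, the worst-case number of units lies between $2^{\Omega(r)}$ and $n^{O(r+1)}$, and we have not closed this gap. On the other graphs we have proved at least linear growth in the size of the state spaces. The exact exponent is open and may depend on the rootification.

**Diagrams under partial confounding.** Thms. 8 and 17 concern all ADMGs, but Thm. 20 does not. Without confounding, step 2(a) of `test-cf` samples every identifiable event exactly, with no signs. It would be interesting to describe the higher-order maps that lie between these two cases.

**Continuous variables.** Since our upper bounds do not involve the state spaces, one expects them to extend to standard Borel spaces. This would require a measurable version of Lem. 11.

## A Proof of Lem. 10

We first show that the numbers $\mu(z_\gamma)$, for connected $\gamma$, vary freely. These are Möbius parameters in the style of Ref. [15], and the statement is a case of Evans' dimension theorem [16]. We give a direct proof.

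**Lemma 22.** *As $\mu$ ranges over models of full support, the vectors $(\mu(z_\gamma))_{\gamma\text{ connected}}$ cover a non-empty open set.*

*Proof.* For each connected $\gamma$, choose a bidirected spanning tree of $V(\gamma)$. Put an independent uniform sign on each of its edges, stored in a latent root shared by the two endpoints. Let $s_{\gamma,v}$ be the product of the signs on the tree edges at $v$. For $D\subseteq V(\gamma)$, the mean of $\prod_{v\in D}s_{\gamma,v}$ is $1$ if $D$ is empty or equal to $V(\gamma)$. Otherwise a tree edge leaves $D$, and the mean is $0$.

On the tables of $v$, let $\nu_v$ be the uniform distribution. Let the signed measures $\lambda_{v,b}$, indexed by tables $b$, form the basis dual to the monomials. For $b\neq0$ they have total mass zero. Given the signs, draw the tables $f_v$ independently from
$$\nu_v+\sum_{\gamma:\ v\in V(\gamma)}\theta_{\gamma,v}\,s_{\gamma,v}\,\lambda_{v,\gamma_v}.$$
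For small real $\theta_{\gamma,v}$, this is a model of full support. The products $\theta_\gamma=\prod_v\theta_{\gamma,v}$ cover a neighbourhood of zero.

For connected $\beta$, expand $\mu(z_\beta)$ and average over the signs. The result is $\theta_\beta$ plus a polynomial in those $\theta_\gamma$ with $V(\gamma)\subsetneq V(\beta)$. Such a triangular map is a homeomorphism, which proves the claim. ∎

*Proof of Lem. 10.* Use the coordinates $q_\gamma=\mu(\hat z_\gamma)$ for connected $\gamma$. They differ from those of Lem. 22 by an invertible linear map, and likewise the $\hat z_\beta$ form a basis. By independence of separated sets, $\mu(\hat z_\beta)$ is the product of the $q_\gamma$ over the components of $\beta$.

Every function $h$ on $F$ thus has a polynomial $Q_h$ with $\mu(h)=Q_h(q)$. The map $h\mapsto Q_h$ is a linear bijection onto the span of the products of variables $q_\gamma$ whose sets $V(\gamma)$ are pairwise separated. Moreover, $h\in\mathcal L$ exactly when $Q_h$ involves only good variables.

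Every single-world event has its indicator in $\mathcal L$. Indeed, in $\prod_{v\in A}[f(e_v)=x_v]$ replace each $[f(e_v)=0]$ by $1-[f(e_v)\ne0]$ and expand. In each resulting term, write $[f(e_v)\ne0]=\sum_{b\ne0}[f(e_v)=b]$ at the vertices that are not inner in their component. What remains is a combination of good $\hat z_\beta$. So $P_*$ depends only on the good variables.

Write $Q_T,Q_C$ for the polynomials of the two indicators. By identifiability and Lem. 22, the rational function $Q_T/Q_C$ does not depend on the other variables on some open box, and hence nowhere. If $T=\emptyset$, take $T'=\emptyset$ and $C'=F$. Otherwise, unique factorisation gives
$$Q_T=R\,M,\qquad Q_C=R\,M',$$
where $M,M'$ are non-zero polynomials in the good variables.

Both $Q_T$ and $Q_C$ have degree at most one in each variable. So $R$ shares no variable with $M$ or $M'$, and no cancellation occurs in either product. It follows that $R=Q_h$, $M=Q_t$ and $M'=Q_c$ for some functions $h,t,c$. It also follows that the vertices on which $h$ depends are separated from those on which $t$ and $c$ depend. Thus $1_T=ht$ and $1_C=hc$, with $t,c\in\mathcal L$.

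Choose $f\in C$ and rescale so that $h(f)=1$. Then $t$ and $c$ arise from $1_T$ and $1_C$ by fixing, as in $f$, the tables on which $h$ depends. They are therefore indicators of events $T'\subseteq C'$, and $1_C=hc$ gives $C\subseteq C'$. Cancelling $\mu(h)$ gives (3). If $C=F$, then $R$ is constant and $T'=T$. ∎

## B Proof of Lem. 11

We adapt the argument of Ref. [18] to arbitrary alphabets. We use the following result of Nisan and Szegedy [17]. If $g:\{0,1\}^b\to\{0,1\}$ is given by a real polynomial of degree at most $n$, and $g$ differs from $g(0)$ at all $b$ unit vectors, then $b\le2n^2$.

The indicator $1_T$ is a combination of monomials with at most one entry per vertex. This remains so when some entries are fixed. The procedure works in rounds. While the function restricted by the answers so far is not constant, it chooses a monomial with non-zero coefficient whose support is maximal under inclusion, and looks up that support. Each round reads at most one entry per vertex.

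Suppose that on the unit $f$ there are $b$ rounds, with disjoint supports $M_1,\dots,M_b$. In round $i$, fixing all remaining entries outside $M_i$ as in $f$ leaves the chosen coefficient unchanged, by maximality. The function therefore remains non-constant. So some unit $f^i$ differs from $f$ only within $M_i$ and has $1_T(f^i)\ne1_T(f)$.

For $y\in\{0,1\}^b$, let $f^y$ agree with $f^i$ on $M_i$ whenever $y_i=1$, and with $f$ elsewhere. Each $[f^y(e)=a]$ is affine in $y$, so $g(y)=1_T(f^y)$ has degree at most $n$. The quoted result gives $b\le2n^2$. ∎

## C Proof of Prop. 13

**Choosing the triple.** Choose a triple $u\to v\to w$ and a bidirected path $v=m_0\leftrightarrow\dots\leftrightarrow m_l=w$ avoiding $u$, with $l$ minimal over all such choices. Let $B=\{m_0,\dots,m_l\}$. Call a vertex of $B$ *late* if it is reached from $u$ by a directed path whose other vertices lie in $B$, and *early* otherwise.

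We claim that $v$ is the only late parent of $w$. Suppose $m_i$ is another, with $0<i<l$. If $u\to m_i$, then $u\to m_i\to w$ is a triple with a shorter path. Otherwise, take a directed path from $u$ to $m_i$ through $B$. Let $w'$ be its first vertex in $B$ that is not a child of $u$, and let $v'$ be the preceding vertex. By acyclicity, neither is $w$. So $u\to v'\to w'$ is a triple whose bidirected path lies within $m_0,\dots,m_{l-1}$. Both cases contradict minimality.

**The event.** Let $X_u$ and the $X_{m_i}$ with $0<i<l$ be $\mathbb F_2^k$. Let $X_w=\mathbb F_2^k\times\mathbb F_2$, and let all other vertices be binary. Let $T$ be the union of the events $E(B,x)$ over the worlds $x$ that vanish outside $B\cup\{u\}$ and satisfy
$$x_v=0,\qquad x_w=\Big(x_u,\ \Big\langle\sum_{0<i<l}x_{m_i},\,x_u\Big\rangle\Big).$$

These events are disjoint. For suppose that a unit lies in $E(B,x)$ and $E(B,x')$. The parents of an early vertex are early or lie outside $B\cup\{u\}$, so $x$ and $x'$ agree on the early vertices. By the claim, and since $u$ is not a parent of $w$, they agree on all parents of $w$. They therefore agree at $w$, hence at $u$, and hence everywhere. So $\mu(T)$ is a sum of entries of $P_*$, and $T$ is identifiable.

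**Two models.** Put an independent uniform vector $R_i\in\mathbb F_2^k$ on each edge $m_{i-1}\leftrightarrow m_i$. Let $y$ be uniform on $\mathbb F_2^k\setminus\{0\}$ and private to $w$. For $\theta\in\mathbb F_2$, define $\mu_\theta$ by
$$f_v(p)=\langle R_1,p_u\rangle,\qquad f_{m_i}\equiv R_i+R_{i+1}\ \ (0<i<l),\qquad f_w\equiv(y,\langle R_l,y\rangle+\theta),$$
with all other tables zero. The values of the intermediate $m_i$ add up to $R_1+R_l$. So a unit lies in $T$ exactly when $\langle R_1,y\rangle=0$ and $\theta=0$. Thus $\mu_0(T)=1/2$ and $\mu_1(T)=0$.

**They are hard to distinguish.** Say that a unit is *hit* if both $v$ and $w$ are run in it and its value $x_u$ equals $y$.

The record of a unit that is not hit has the same probability under both models. This is clear if $w$ is not run. Otherwise, choose $c$ with $\langle c,y\rangle=1$ and, if $v$ is run, $\langle c,x_u\rangle=0$. This is possible because $y\ne0$, and $y\ne x_u$ in the latter case. Adding $c$ to every $R_i$ and changing $\theta$ preserves the record.

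If both $v$ and $w$ are run, then $u$ receives its value before $w$ is run, because $u\to v\to w$. At the moment $w$ is run, $y$ is independent of everything revealed so far. So each unit is hit with probability at most $1/(2^k-1)$.

With $N$ units, the total variation distance between the two output distributions is therefore at most $N/(2^k-1)$. Estimating $T$ requires it to be at least $1/3$. ∎

## D Proof of Thm. 17

$1\Rightarrow2$. Let $x$ be a value of $Z_\sigma$, and put $T=\{f:Z_\sigma(f)=x\}$, so that $T\subseteq E(Y,x)$. By Lem. 10, $1_T\in\mathcal L$.

Take $f\in T$ and $v\in Y$, and fix all tables except that of $v$. Then $1_T$ is a sum of functions of single entries of $v$. Its oscillation is the sum of theirs, and each non-constant summand has oscillation $1$. So it depends on at most one entry. It does depend on $(v,x_{\mathrm{Pa}(v)})$, since $T\subseteq E(Y,x)$. All other entries of $v$ can therefore be changed without leaving $T$. Doing this for one vertex after another shows that $T=E(Y,x)$.

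For $y\in X_Y$, let $f^y$ be a unit whose outcome tables are constant with values $y$, and put $\omega(y)=\sigma(f^y)$. If $x$ is a value of $Z_\sigma$, then $f^{x_Y}\in E(Y,x)$, so $x_S=\omega(x_Y)$. Conversely, each world with $x_S=\omega(x_Y)$ is the value of $Z_\sigma$ at $f^{x_Y}$. Hence $x$ solves (7) for $f$ exactly when $Z_\sigma(f)=x$.

$2\Rightarrow3$. Write $x(y)=(\omega(y),y)$. We use the known exclusivity property of process functions [12]:
$$y\ne y'\ \Longrightarrow\ \text{for some }v\in Y,\quad y_v\ne y'_v\ \text{ and }\ x(y)_{\mathrm{Pa}(v)}=x(y')_{\mathrm{Pa}(v)}.\tag{9}$$
Indeed, otherwise some unit would have both worlds as solutions of (7).

On a fresh unit, choose a uniform guess $y'\in X_Y$ and a uniform ordering of $Y$. For each $v$ in this order, set its treatment parents as in $\omega(y')$, run $v$, and overwrite $y'_v$ with the result. Abandon the unit if this would change an earlier setting, or if an outcome parent of $v$ has not yet been run.

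The attempt *succeeds* if it finishes and all settings agree with $\omega$ of the final $y'$. In that case $x(y')$ solves (7), so it is the true result $x(y)$. A successful attempt reads only entries that define $E(Y,x(y))$. The success probability is therefore a known function $\pi(y)$ of $y$ alone.

With probability at least $2^{-k}$, the initial guess differs from $y$ in every coordinate. Suppose so, and suppose all actions so far agree with $x(y)$. Then $y'$ differs from $y$ exactly at the outcomes not yet run. By (9), one of these has the same parent values in $x(y')$ as in $x(y)$. Its outcome parents must then have been run, and its treatment parents would be set correctly. So at least one ordering succeeds, and $\pi(y)\ge1/(2^kk!)$.

After a success, output $x(y)$ with probability $1/(2^kk!\,\pi(y))$. In all other cases, start again. Every unit is accepted with the same probability $1/(2^kk!)$. So the sample is exact and the expected number of units is $2^kk!$.

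$3\Rightarrow1$. This follows from Rem. 4. ∎

## E Proof of Thm. 20

$1\Rightarrow2$. Let $p(\mu)$ be the list of probabilities of single-world events. By induction on the diagram, each of its entries is, for strictly positive $p$, either zero or a ratio of non-zero polynomials in $p$ with non-negative coefficients.

Fix $t$ and clear the denominator in the equation for $\mu(Z=t)$. The result is a polynomial identity on the interior of the simplex. It therefore holds for all signed measures $\mu$ of total mass one. Hence $\mu(Z=t)\ge0$ for every such $\mu$ with $p(\mu)>0$.

Let $\nu$ be any signed measure that is non-negative on all single-world events, among which is $F$ itself. Adding a small multiple of the uniform distribution, rescaling and taking the limit gives $\nu(Z=t)\ge0$. By Farkas' lemma, $[Z=t]$ is a non-negative combination of indicators of single-world events.

$2\Rightarrow1$. Place side by side one state $P(A;\mathrm{do}(x_{O\setminus A}))$ for each pair $(A,x)$. Follow them by the fixed matrix whose entry at output $t$ and inputs $(a^{A,x})$ is $\sum_{A,x}W(t,A,x)[a^{A,x}=x_A]$. By (8), this diagram is the distribution of $Z$.

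$2\Rightarrow3$. Let $\|W\|$ be the sum of all the weights. Choose $(t,A,x)$ with probability $W(t,A,x)/\|W\|$. On a fresh unit, set the vertices outside $A$ as in $x$ and run those in $A$. Output $t$ if they take the values $x_A$, and otherwise repeat. Each round outputs $t$ with probability $\mu(Z=t)/\|W\|$. So the sample is exact, and the number of rounds is geometric with parameter $1/\|W\|$.

$3\Rightarrow2$. We may assume that $Z$ is not constant. Fix $t$ and a unit $g$ with $Z(g)\ne t$. For any unit $f$, run the experiment in the model where each unit is independently *marked* with probability $\eta$, marked units being $f$ and the others $g$. The output is $t$ with probability $\eta[Z(f)=t]$.

Number the units in order of first use, and let $N$ be the number used. Runs that use no marked unit output $t$ with probability zero. Runs that use at least two have probability at most $\Pr(N>M)+M^2\eta^2$, which is $o(\eta)$ for $M=\lceil\eta^{-1/4}\rceil$. The remaining runs contribute
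$$\eta\sum_j\mathbb E_j\big[(1-\eta)^{N-1};\ j\le N<\infty,\ \text{output }t\big],$$
where under $\mathbb E_j$ the $j$-th unit is $f$ and all others are $g$. Dividing by $\eta$ and using monotone convergence gives
$$[Z(f)=t]=\sum_j\Pr{}_j(j\le N<\infty,\ \text{output }t).$$

Each probability on the right is a sum over finite records. A record contributes a non-negative number independent of $f$, times the indicator of the single-world event recorded on unit $j$. Collecting terms gives (8). The collected weights are finite because single-world events are non-empty.

**Bounded experiments.** An experiment that determines $Z(f)$ from the unit $f$ is an exact sampler. Conversely, suppose there is none. Consider the finite game on one unit in which an opponent chooses the revealed values. The opponent then has a strategy that keeps $Z$ non-constant on the recorded event.

Play this strategy separately on every unit of a bounded experiment. We obtain a complete record, with some output $t$, to which the experimenter's own choices give positive probability. The event recorded on each unit meets $\{Z\ne t\}$. In the model that is uniform on $\{Z\ne t\}$, the experiment therefore outputs $t$ with positive probability, and so it is not exact. ∎
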